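\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill $\square$ \medskip}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tO}{\tilde{O}}

\title{The Cost of Computing VCG Prices for Markovian Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sponsored search auction must choose a page of ads and set their prices. For users who scan the page according to a Markov process, Aggarwal, Feldman, Muthukrishnan and P\'al find the most efficient assignment of $n$ ads to $k$ slots in $O(n\log n+k^2\log^2 n)$ time, and make the auction truthful with Vickrey-Clarke-Groves (VCG) prices. We ask how fast this auction can be made. Throughout, bids are positive and continuation probabilities lie strictly between $0$ and $1$.

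We show that the assignment has complexity $\Theta(n\log k)$ in algebraic computation trees. The prices meet a much higher barrier. Computing even their sum, to inverse-polynomial accuracy and with $k=\Theta(n)$ slots, is at least as hard as Hopcroft's problem of counting incidences between $n$ points and $n$ lines given by $O(\log n)$-bit integers. The best published time bound that we know for that problem is $O(n^{4/3})$.

For algorithms that evaluate the best page without each winner by cutting and joining lists of ads, we prove unconditionally that $\Omega(n^{4/3})$ joins are needed in the worst case. This count of joins is tight up to logarithmic factors. Finally, we compute all prices in $n^{1+o(1)}\sqrt{k}$ time on a real RAM.
\end{abstract}

\section{Introduction}

A search engine runs its ad auction while the user waits for the page, so the running time of the mechanism matters. In the classical separable click model, that time is small. The engine selects the $k$ highest scores and sorts them, in $O(n+k\log k)$ time. VCG prices then come almost for free: when a winner withdraws, the ads below her move up and the best loser takes the last slot.

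Aggarwal, Feldman, Muthukrishnan and P\'al~\cite{AFMP} replaced separability with a {\em Markovian user}, who reads from the top and goes on past ad $i$ with probability $q_i$. They proved that much of the classical structure survives. The winners are sorted by a simple index, the optimal sets for different numbers of slots are nested, and a higher bid earns a higher position. They used this structure to find the optimal assignment in $O(n\log n+k^2\log^2 n)$ time, and they priced it by VCG.

One might expect the whole auction to run in near-linear time for every $k$. We show that the assignment does, and that there is a polynomial obstacle for the prices.

\paragraph{Choosing the Ads}
We reduce the time for the assignment to $O(n\log k)$, and we prove that no algebraic computation tree does better (Theorem~\ref{thm:assign}). For $n\ge 2k$ the lower bound applies even to finding the unordered set of winners, which takes linear time in the separable model.

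\paragraph{Pricing the Ads}
The VCG price of a winner is determined by the best page without her, which we call her {\em replacement page}. Our main result is a construction in which the replacement pages encode an arbitrary arrangement of points and lines (Theorem~\ref{thm:embed}). When an ad leaves the middle of a page, the ads above it have less value to protect, and the ads below it receive more attention. These two effects can be set independently, and we use them as the coordinates of a point. Other ads play the role of lines. The replacement page shows those lines that pass above the point.

Two lower bounds follow. First, an $O(n^{4/3-\epsilon})$-time algorithm for the VCG revenue would give such an algorithm for Hopcroft's problem on $O(\log n)$-bit integers (Theorem~\ref{thm:hopcroft}). Second, consider algorithms that evaluate the replacement pages by cutting and joining lists that they have already evaluated. In this {\em splicing model}, which includes the algorithms of~\cite{AFMP}, some auctions with at most $2k$ bidders need $\Omega(k^{4/3})$ joins (Theorem~\ref{thm:splicelow}). This bound uses no conjecture.

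\paragraph{Approaching the Lower Bound}
The exponent $4/3$ is exact in the splicing model: $n^{4/3}\log^{O(1)}n$ joins always suffice (Theorem~\ref{thm:spliceup}). The proof rests on a new restriction on how two optimal pages can differ. It counts only joins, and not the work of deciding which joins to make. With all work counted, we compute the prices in $n^{1+o(1)}\sqrt k$ time on a real RAM (Theorem~\ref{thm:algo}). For unrestricted algorithms, a gap between the exponents $4/3$ and $3/2$ remains.

\subsection{Related Work}
Kempe and Mahdian~\cite{KM} introduced the same auction independently, under the name {\em cascade model}. Farina and Gatti~\cite{FG} give algorithms for a position-dependent extension. The assignment problem is also a case of simultaneous search, for which Chade and Smith~\cite{CS} proved the greedy algorithm optimal. Nestedness appears again in~\cite{CLY,KH}, and Kapur and Hong~\cite{KH} give an $O(nk)$ algorithm. We know of no earlier superlinear lower bound for this auction, and of no earlier subquadratic algorithm for its prices when $k=\Theta(n)$.

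Nisan and Ronen~\cite{NR} asked whether VCG prices for shortest paths require one optimization per agent. They do not in undirected graphs~\cite{HS}. For directed graphs, Hershberger, Suri and Bhosle~\cite{HSB} prove a polynomial overhead for a class of path-comparison algorithms. That result is the closest in spirit to ours. Overheads in communication are studied in~\cite{BBNS}. In the matching-based Ad Types problem, prices can be computed within the time bound for the assignment~\cite{CMSW}.

Chan and Zheng~\cite{CZ} solve Hopcroft's problem in $O(n^{4/3})$ time. Erickson~\cite{Er} proved a matching bound for partitioning algorithms, and Chazelle~\cite{Cha} proved a near-$n^{4/3}$ bound for range searching over semigroups. We credit individual techniques where we use them.

\subsection{Outline}
Section~\ref{sec:model} defines the auction and the models of computation. Section~\ref{sec:props} develops the structure behind our upper bounds, and Section~\ref{sec:assign} settles the assignment problem. Section~\ref{sec:lower}, which depends only on Section~\ref{sec:model}, proves the lower bounds for prices. Section~\ref{sec:upper} gives the upper bounds for prices, and Section~\ref{sec:end} concludes.

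\section{The Auction and the Models of Computation}
\label{sec:model}

There are $n$ bidders and $k$ slots, with $2\le k<n$. Ad $i$ has an {\em ecpm} $e_i>0$, the product of its bid and click-through rate, and a continuation probability $q_i\in(0,1)$. Its {\em a-ecpm} is $a_i=e_i/(1-q_i)$. Putting ad $i$ on top of a list of value $u$ gives a list of value
\[
f_i(u)=e_i+q_iu, \qquad\text{so that}\qquad a_i-f_i(u)=q_i(a_i-u).
\]
For a list $X=(x_1,\dots,x_r)$, written from top to bottom, define $e(X)$ and $q(X)$ by
\[
f_X(u)=f_{x_1}(\cdots f_{x_r}(u)\cdots)=e(X)+q(X)u.
\]
A {\em page} is a list of at most $k$ distinct ads, and its value is $e(X)$. Optimal pages fill all $k$ slots. They are sorted with larger a-ecpm above~\cite{AFMP}, because
\[
f_i(f_j(u))-f_j(f_i(u))=(1-q_i)(1-q_j)(a_i-a_j).
\]

Let $\opt$ be the optimal value, and let $\opt_{-x}$ be the optimal value without bidder $x$. If $A$ is the list above a winner $x$, her expected VCG payment is $\opt_{-x}-\opt+q(A)e_x$. The revenue is therefore
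\begin{equation}
\label{eq:rev}
\opt-\sum_{x}(\opt-\opt_{-x}),
\end{equation}
where the sum may be taken over all bidders. A replacement page need not resemble the optimal page.

\begin{example}
Take two slots and the following four bidders.
\begin{center}
\begin{tabular}{rrrr}
Bidder & $e_i$ & $q_i$ & $a_i$\\ \hline
1 & 6 & .25 & 8\\
2 & 6 & .5 & 12\\
3 & 12 & .2 & 15\\
4 & 3 & .9 & 30
\end{tabular}
\end{center}
The optimal page is $(4,3)$, of value $13.8$. Without bidder 3, a page containing bidder 4 is worth at most $8.4$, while $(2,1)$ is worth $9$. So the departure of one winner evicts the other.
\end{example}

Our algorithms run on a real RAM, with unit-cost arithmetic and comparisons. The reduction from Hopcroft's problem needs only a word RAM with $O(\log n)$-bit words. We write $\tO(\cdot)$ to hide factors polylogarithmic in $n$.

In the {\em splicing model}, an algorithm holds a store of evaluated lists, initially the single ads. At unit cost it may {\em join} two stored lists, which corresponds to computing $f_{(X,Y)}=f_X\circ f_Y$. At no cost it may {\em cut} out any contiguous sublist of a stored list. This covers cancelling a prefix or suffix by subtraction and division. Stored lists remain available, and all other computation is free. The algorithm has priced the auction once it has stored an optimal page without $x$ for every winner $x$. Rerunning either algorithm of~\cite{AFMP} for each winner fits this model, as does our algorithm in Theorem~\ref{thm:algo}.

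\section{Properties of Optimal Pages}
\label{sec:props}

A {\em segment} is a sequence of ads, numbered $1,\dots,b$ from the bottom up, with $a_1\le\dots\le a_b$. Subsets are always listed with larger indices above. Ads are {\em free} unless we declare them {\em forced}. A {\em $j$-solution} consists of all forced ads and $j$ free ads. Given a {\em tail} $u\in[0,a_1)$, which stands for whatever lies below the segment, the value of a solution $X$ is $f_X(u)$.

Let $V_i(j)$ be the best value of a $j$-solution of the first $i$ ads, or $-\infty$ if there is none. By induction, $V_i(j)<a_i$. If $i$ is forced then $V_i(j)=f_i(V_{i-1}(j))$. If $i$ is free then
\[
V_i(j)=\max\{V_{i-1}(j),\ f_i(V_{i-1}(j-1))\},
\]
and we say that $i$ is {\em taken at $j$} if the second term is strictly larger.

Tracing these decisions back gives the {\em canonical} $j$-solution. It is the optimal $j$-solution that minimizes $\sum_{i\in X}2^i$. Every $f_i$ is strictly increasing, so the restriction of a canonical solution to a contiguous part of the segment is canonical for that part. The tail for the part is the value of the solution below it.

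\subsection{Thresholds}
Part (a) of the next theorem is a form of the nestedness known from~\cite{AFMP,CS}. Part (b) reflects a familiar idea in simultaneous search, that a better fallback favors more ambitious choices.

\begin{theorem}
\label{thm:mono}
Suppose the free ad $i$ is taken at $j$ for tail $u$.
\begin{itemize}
\item[(a)] It is taken at every feasible $j'\ge j$ for tail $u$. Hence the canonical solutions for one tail are nested.
\item[(b)] It is taken at $j$ for every tail $u'\ge u$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $W(j)=a_i-V_{i-1}(j)$ and $\rho(j)=W(j)/W(j-1)$. Ad $i$ is never taken at $0$ and is always taken at the largest feasible count. At any other $j$ it is taken exactly when $q_i<\rho(j)$. It suffices to show that $\rho$ is non-decreasing in $j$ and in $u$.

For (a), we show that $W$ is log-convex by induction over all ads $i$, free or forced. For $i=1$ it has one term. If $i$ is forced, then $a_i-V_i(j)=q_iW(j)$. If $i$ is free, then $a_i-V_i(j)=\min\{W(j),q_iW(j-1)\}$, whose successive ratios are those of $W$ with $q_i$ inserted in sorted position. In both cases the sequence is log-convex. By Cauchy-Schwarz it stays so when we add the constant $a_{i+1}-a_i\ge0$.

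For nestedness, trace back from $j$ and $j+1$ together. While the counts differ by one, the larger solution takes every ad that the smaller one takes. Once the counts meet, the solutions agree.

For (b), let $X_j$ be the canonical $j$-solution of the first $i-1$ ads. The function $W(j)$ is continuous and piecewise linear in $u$. Away from finitely many points,
\[
\frac{d}{du}\log W(j)=-\frac{q(X_j)}{a_i-f_{X_j}(u)}=-\frac{1}{f_{X_j}^{-1}(a_i)-u}.
\]
For $h<i$, the map $f_h^{-1}$ is increasing, and $f_h^{-1}(y)\ge y$ whenever $y\ge a_i$. Since $X_{j-1}\subset X_j$, this gives $f_{X_j}^{-1}(a_i)\ge f_{X_{j-1}}^{-1}(a_i)>u$. So $\log\rho(j)$ has non-negative derivative.
\end{proof}

\subsection{Interlacing}
Given two sets $X$ and $Y$, go up through the ads on which they differ. Write $+$ for an ad of $X$ and $-$ for an ad of $Y$. We call the result their {\em sign word}.

\begin{theorem}
\label{thm:interlace}
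Let $X$ and $Y$ be canonical solutions of a segment of free ads, for any two tails and any two sizes. In their sign word, every maximal run other than the first and the last has length one.
\end{theorem}

\begin{proof}
Otherwise, by symmetry, the word contains a $+$, then $r\ge2$ letters $-$, then a $+$. Restrict both solutions to the part of the segment that begins at the first of these ads. The restrictions are canonical for some tails $u_X$ and $u_Y$. Count ads from the bottom of this part.

Suppose $u_X\le u_Y$, and let $i$ be the closing $+$. Up to and including $i$, the set $Y$ has $r-2\ge0$ more ads than $X$. Since $X$ takes $i$, Theorem~\ref{thm:mono} says that $Y$ takes $i$, a contradiction.

Suppose $u_X>u_Y$, and let $i$ be the first $-$. Up to and including $i$, the counts are equal. Since $Y$ takes $i$, so does $X$, again a contradiction.
\end{proof}

\subsection{Dividing the Slots}
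Define a {\em scan} of a sequence of ads from a pair $(v,v')$ as follows. Go through the ads from the bottom up. Whenever $f_i(v)>v'$, record a {\em hit} and replace the pair by $(f_i(v),f_i(v'))$. One scan tests how many slots the lower part of a segment should get.

\begin{theorem}
\label{thm:scan}
In a segment of $b$ free ads, let $1\le j\le h\le b$. Suppose the scan of ads $h+1,\dots,b$ from $(V_h(j-1),V_h(j))$ has $s$ hits, and put $t=j+s$. Then the scan ends at $(V_b(t-1),V_b(t))$. Moreover, for $0\le c\le b$, some optimal $c$-solution uses at least $j$ of the first $h$ ads if and only if $c\ge t$.
\end{theorem}

\begin{proof}
Call a solution {\em heavy} if it uses at least $j$ of the first $h$ ads. We use induction on $b$, the case $b=h$ being immediate. Let $t$ and $(v,v')=(V_{b-1}(t-1),V_{b-1}(t))$ refer to the first $b-1$ ads. Note that the ads below $b$ in an optimal solution are optimal for their number.

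Suppose $b$ is a hit. By Theorem~\ref{thm:mono}(a), it is taken at every $c\ge t$, so the new pair is $(V_b(t),V_b(t+1))$. For $c\ge t+1$, placing $b$ on a heavy optimal $(c-1)$-solution is optimal. Every optimal $t$-solution contains $b$, since $f_b(v)>v'$. So for $c\le t$ an optimal solution has at most $t-1$ ads below $b$, and it is not heavy.

Suppose $b$ is not a hit. Then it is taken at no $c\le t$, so the pair is $(V_b(t-1),V_b(t))$. For $c\ge t$, some optimal solution has at least $t$ ads below $b$, and these can be chosen heavy. For $c<t$, no optimal solution is heavy.
\end{proof}

\subsection{Tables}
Thresholds also let us solve a segment for all tails at once.

\begin{theorem}
\label{thm:table}
For a segment of $b\le n$ ads, $d$ of them free, we can build a table with $\tO(b+d^2)$ time and joins. Given $u$ and $j$, the table returns the canonical $j$-solution $X$, represented by $(e(X),q(X))$, with $O(\log n)$ time and joins.
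\end{theorem}

\begin{proof}
Join each maximal run of forced ads into one list, and then go up through the segment. For each $j$, keep a partition of $[0,a_1)$ into intervals, each labeled by the canonical $j$-solution of the ads seen so far.

The intervals are the leaves of a persistent balanced search tree. Each node carries a list $Y$ as a tag, stored as $(e(Y),q(Y))$. The label of a leaf is the concatenation of the tags on its path from the root. Placing a list on top of all labels takes one join, at a copy of the root. Searching, splitting and concatenating trees take logarithmic time and joins, if we push tags down to copies of the children along the way.

A forced run is placed on top of every tree. For a free ad $i$, Theorem~\ref{thm:mono}(b) gives a threshold for each $j$. The new tree for $j$ consists of the old tree for $j$ up to the threshold, followed by the old tree for $j-1$ beyond it, with $i$ placed on top of the latter. Either part may be empty. To find the threshold, use binary search over the breakpoints of the two old trees, evaluating both at each probe, and then solve one linear equation.

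There are $O(d^2+1)$ updates, and each introduces at most one new breakpoint value. So every tree has $O(d^2+1)$ leaves, and each update costs $O(\log^2 n)$.
\end{proof}

\section{The Complexity of the Assignment}
\label{sec:assign}

Our lower bound uses Ben-Or's theorem~\cite{BO}: an algebraic computation tree that decides membership in a subset of $\mathbb R^d$ with $M$ connected components has depth $\Omega(\log M)-O(d)$. The upper bound combines two known devices. One is keeping a row of a dynamic program in a balanced tree, which is programming-contest folklore (for example, Codeforces problem 573E). The other is the grouping in Chan's convex hull algorithm~\cite{Chan}.

\begin{theorem}
\label{thm:assign}
An optimal page can be found in $O(n\log k)$ time. Every algebraic computation tree that finds one has depth $\Omega(n\log k)$. For $n\ge2k$, the lower bound holds even if the tree reports only the set of winners.
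\end{theorem}

\begin{proof}
{\em Upper bound.} Suppose first that $k^3\ge n$, so that $O(n\log n)$ time suffices. Sort the ads and use tail $0$. After $i$ ads, we keep a balanced tree whose $j$th node holds the pair $(V_i(j-1),V_i(j))$ and the name of an ad. The first $j$ nodes name the canonical $j$-solution.

To add ad $i$, find the least $t$ at which it is taken. By Theorem~\ref{thm:mono}(a), one descent does this. Let $v=V_{i-1}(t-1)$. Apply $f_i$ to all pairs in positions $t$ and later, using lazy affine tags. Then insert at position $t$ a node named $i$ with the pair $(v,f_i(v))$. This implements the recurrence in $O(\log n)$ time per ad.

Now suppose that $k^3<n$. The greedy algorithm of~\cite[Section 4.2]{AFMP} does $O(k^2)$ work and makes $O(k^2)$ oracle calls. Each call maximizes a linear function of $(q_i,e_i)$ over a range of the a-ecpm order, delimited by ads already chosen. For $N$ ads, their oracle is built in $O(N\log N)$ time and answers a call in $O(\log^2N)$ time. Split the ads arbitrarily into $\lceil n/k^3\rceil$ groups of size at most $k^3$. Sort each group, breaking ties by name, and build its oracle. Answer a call by locating the range in each group by binary search and querying that group. The total time is $O(n\log k+k^2(n/k^3)\log^2k)=O(n\log k)$.

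{\em Lower bound.} Each ordering of $k$ given ads is the unique optimal page for some input in which all $q_i$ are equal. So the tree has at least $k!$ leaves, which settles the case $n<2k$. Assume $n\ge 2k$.

Let $F(v)=(1+v^2)/2$, $v_0=0$ and $v_j=F(v_{j-1})$. Then $v_0<v_1<\dots<v_k<1$ and $v_1=1/2$. Fix $\eta>0$ smaller than half of every gap $v_j-v_{j-1}$. We specify ads by their affine maps. There are $k$ {\em incumbents},
\[
f_1(v)=\tfrac12+\tfrac v4,\qquad f_j(v)=F(v)-\tfrac12(v-v_{j-1})^2\quad(2\le j\le k).
\]
Every incumbent maps each $v_{j-1}$ to at most $v_j$, and incumbent $j$ attains equality. So the best page of incumbents has value $v_k$. There are also $n-k$ {\em challengers}. Challenger $l$ has a parameter $z_l\in(0,1)$ and the map
\[
v\mapsto F(v)+\tfrac12\left(\eta^2-(v-z_l)^2\right)=\tfrac12(1-z_l^2+\eta^2)+z_lv .
\]

Let $Z$ be the set of vectors $z\in(0,1)^{n-k}$ on which the tree reports the incumbents. Suppose each $z_l$ is the midpoint of one of the $k$ gaps. Then every challenger maps each $v_{j-1}$ strictly below $v_j$. Any page with a challenger is then worth less than $v_k$, so $z\in Z$. Suppose instead that $z_l=v_{j-1}$ for some $l$ and some $2\le j\le k$. Then challenger $l$ strictly improves on incumbent $j$, so $z\notin Z$.

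The $k^{n-k}$ midpoint vectors therefore lie in different components of $Z$. With $O(n)$ extra operations the tree decides $Z$, so its depth is $\Omega(n\log k)-O(n)$. For bounded $k$, the bound $\Omega(n)$ holds because every loser must be inspected.
\end{proof}

\section{Lower Bounds for Pricing}
\label{sec:lower}

\subsection{Points and Lines as Bidders}
Take $N\ge1$ lines $\ell_i(\xi)=\alpha_i\xi+\beta_i$ and $m\ge1$ points $(\xi_x,\sigma_x)$, with
\begin{equation}
\label{eq:normal}
\alpha_i\ge1,\qquad \xi_x\ge1,\qquad \sigma_x>2\alpha_i\xi_x\qquad\text{for all $i$ and $x$.}
\end{equation}
Any points and non-vertical lines can be put in this form by a horizontal translation, a shear and a vertical translation. These preserve the differences $\ell_i(\xi_x)-\sigma_x$.

Let the integer $R$ bound $N$, $m$ and the absolute values of all coordinates and coefficients. For a sufficiently large absolute integer constant $C$, put
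\[
\delta=\frac1{CR^7},\qquad \Xi=\sum_x\xi_x,\qquad \Lambda=\sum_x\sigma_x,\qquad \gamma=\delta^2(1-\delta\Lambda).
\]
The auction has $k=m+N-1$ slots and the following $n=m+2N$ bidders.
\begin{center}
\begin{tabular}{llll}
Bidder & ecpm & $1-q$ & a-ecpm\\ \hline
line ad $i$ & $\gamma+\delta^3\ell_i(\Xi)$ & $\delta^2\alpha_i$ & $(1-\delta\Lambda+\delta\ell_i(\Xi))/\alpha_i$\\
point ad $x$ & $\delta\xi_x$ & $\delta\sigma_x$ & $\xi_x/\sigma_x$\\
filler ($N$ copies) & $\delta^2$ & $2R\delta^2$ & $1/(2R)$
\end{tabular}
\end{center}
Small stopping probabilities make the value of a page nearly additive, as in the hardness proof of~\cite{KH}. Our construction uses the leading terms by which additivity fails.

Let $Q_0$ be the sorted list of point ads, and let $Q_x$ be this list without $x$. Define
\[
\Phi(\xi,\sigma)=\sum_{i=1}^N\max\{\ell_i(\xi),\sigma\}.
\]
In the error terms below, the implied constants are absolute and do not depend on $C$.

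\begin{theorem}
\label{thm:embed}
Every point ad $x$ wins, and
\[
\opt_{-x}=e(Q_x)+N\gamma+\delta^3\,\Phi(\xi_x,\sigma_x)+O\!\left(\frac{\delta^3}{CR}\right).
\]
Every optimal page without $x$ contains all line ads with $\ell_i(\xi_x)\ge\sigma_x+1$, and none with $\ell_i(\xi_x)\le\sigma_x-1$.
\end{theorem}

\begin{proof}
The a-ecpm of line ad $i$ is $(1+O(\delta R^3))/\alpha_i$, which exceeds $1/(2\alpha_i)$. By~\eqref{eq:normal}, we have $1/(2\alpha_i)>\xi_x/\sigma_x>1/(2R)$. So a sorted page has the form $(T,Q,D)$, with line ads $T$, point ads $Q$ and fillers $D$.

For a list $X$, put $E(X)=\sum_{i\in X}e_i$ and $s(X)=\sum_{i\in X}(1-q_i)$. Then
\[
(1-s(X))E(X)\le e(X)\le E(X),\qquad 1-s(X)\le q(X)\le 1-s(X)+s(X)^2 .
\]
Both $E$ and $s$ are at most $\delta R^2$ on $Q$, and at most $2\delta^2R^2$ on $T$ and on $D$. Hence
\begin{align}
e(T,Q,D)&=e(T)+q(T)e(Q)+q(T)q(Q)e(D)\nonumber\\
&=e(Q)+E(T)-s(T)E(Q)+(1-s(Q))E(D)+O(\delta^4R^6).\label{eq:expand}
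\end{align}
In particular, the value is $E(Q)+O(\delta^2R^4)$. Each point ad adds at least $\delta$ to $E(Q)$, and $k\ge m$. So an optimal page contains every available point ad, whether or not a bidder has been removed.

Put $(\xi_0,\sigma_0)=(0,0)$. For $0\le x\le m$ we have $E(Q_x)=\delta(\Xi-\xi_x)$ and $s(Q_x)=\delta(\Lambda-\sigma_x)$. In~\eqref{eq:expand} with $Q=Q_x$, line ad $i$ therefore contributes
\[
\gamma+\delta^3\ell_i(\Xi)-\delta^3\alpha_i(\Xi-\xi_x)=\gamma+\delta^3\ell_i(\xi_x),
\]
and a filler contributes $\gamma+\delta^3\sigma_x$. Thus
\begin{equation}
\label{eq:key}
e(T,Q_x,D)=e(Q_x)+(|T|+|D|)\gamma+\delta^3\Big(\sum_{i\in T}\ell_i(\xi_x)+|D|\sigma_x\Big)+O\!\left(\frac{\delta^3}{CR}\right).
\end{equation}
When point ad $x$ is removed, $|T|+|D|=N$, and any set $T$ can be completed by fillers. The maximum of the expression in parentheses is then $\Phi(\xi_x,\sigma_x)$. If $T$ violates the last assertion of the theorem, exchanging one line ad with a filler gains at least $\delta^3$ in the main term. This exceeds the error terms.
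\end{proof}

\subsection{Hardness of the Revenue}
The geometry can be recovered from the sum of the prices alone.

\begin{theorem}
\label{thm:hopcroft}
Consider $N$ points and $N$ lines in the plane, with $O(\log N)$-bit integer coordinates and coefficients. Counting their incidences reduces, in $O(N\log N)$ time, to approximating the VCG revenue of three auctions within an additive inverse polynomial in $N$. Each auction has at most $3N$ bidders, at most $2N$ slots and $O(\log N)$-bit rational parameters.
\end{theorem}

\begin{proof}
Count incidences with vertical lines by sorting, and discard those lines. Stretch the vertical axis by a polynomially bounded integer, so that each difference $\ell_i(\xi_x)-\sigma_x$ is zero or at least $1$ in absolute value. Arrange that~\eqref{eq:normal} holds even with $\sigma_x-1$ in place of $\sigma_x$. For $\tau\in\{-1,0,1\}$, build the auction for the remaining lines and the $m$ points $(\xi_x,\sigma_x+\tau)$. Use one polynomially bounded $R$ for all three.

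Apply~\eqref{eq:key} with $x=0$, when no bidder is removed or when one line ad or filler is removed. In each case the optimal value is
\[
e(Q_0)+(k-m)\gamma+\delta^3K+O(\delta^3/(CR)),
\]
where $K$ depends only on the intercepts $\beta_i$ and on which ad, if any, was removed. Substituting these values and Theorem~\ref{thm:embed} into~\eqref{eq:rev}, the revenue of auction $\tau$ is
\[
(1-m)e(Q_0)+\sum_{x=1}^m e(Q_x)+k\gamma+\delta^3\Big(K'+\sum_{x=1}^m\Phi(\xi_x,\sigma_x+\tau)\Big)+O(\delta^3/C).
\]
Here $Q_x$ and $\gamma$ are those of auction $\tau$, while $K'$ does not depend on $\tau$.

Sort $Q_0$ and evaluate its prefixes and suffixes in $O(\log N)$-bit fixed-point arithmetic. This gives the first three terms within $\delta^3/100$, in $O(N\log N)$ time. So if we know the revenue within $\delta^3/100$, we know the expression $H_\tau$ in the large parentheses within $1/20$.

Finally, $\max\{y,\sigma+1\}-2\max\{y,\sigma\}+\max\{y,\sigma-1\}$ equals $1$ if $y=\sigma$, and $0$ if $|y-\sigma|\ge1$. So $H_1-2H_0+H_{-1}$ is the number of incidences. We know it within $1/5$, and we round.
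\end{proof}

\subsection{An Unconditional Bound for Splicing}
We now apply Theorem~\ref{thm:embed} to a version of Elekes's grid of points and lines~\cite{El}. We count the distinct sublists that one join can create, as is done in lower bounds for grammar compression~\cite{Char}.

\begin{theorem}
\label{thm:splicelow}
For every sufficiently large $k$, some auction with $k$ slots and at most $2k$ bidders needs $\Omega(k^{4/3})$ joins to be priced in the splicing model.
\end{theorem}

\begin{proof}
Let $g$ be the largest integer with $3g^3-1\le k$. For $1\le\alpha\le g$ and $1\le b\le2g^2$, let line $[\alpha,b]$ be $\xi\mapsto\alpha\xi+2b+4g^2$. For $1\le z\le g$ and $g^2<y\le2g^2$, take the point $(2z,\,2y-1+4g^2)$. There are $N=2g^3$ lines and $g^3$ points. Repeat points until $m=k-N+1$. Then~\eqref{eq:normal} holds, and $n=k+N+1\le2k$.

The reciprocals of distinct slopes differ by at least $1/R^2$, which dominates the $O(\delta R^3)$ term in the a-ecpm. So line ads appear from the top down by increasing slope, and by decreasing intercept within a slope. The height of line $[\alpha,b]$ over the point indexed by $(z,y)$ is the odd number $2(\alpha z+b-y)+1$. By Theorem~\ref{thm:embed}, every optimal page without this point ad begins with the runs
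\[
[\alpha,2g^2],\ [\alpha,2g^2-1],\ \dots,\ [\alpha,y-\alpha z]
\]
for $\alpha=1,\dots,g$ in turn. Note that $1\le y-\alpha z<2g^2$.

For $\alpha\le g-2$, consider the sublist from the last ad of slope $\alpha$ through the first ad of slope $\alpha+2$. Call it a {\em signature}. It determines $\alpha$, $y-\alpha z$ and $y-(\alpha+1)z$, and therefore also $z$ and $y$. So the replacement pages contain $g^3(g-2)$ distinct signatures.

Consider the first stored list that contains a given signature. That list is not a single ad or the result of a cut. So it was made by a join, and the signature straddles the seam. At least one of the two ads next to the seam lies in the signature's middle run. That run is a maximal run of line ads of equal slope in the new list, so this ad determines the signature. Hence one join creates at most two new signatures, and at least $g^3(g-2)/2$ joins are needed.
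\end{proof}

\section{Computing the Prices}
\label{sec:upper}

\subsection{A Matching Bound for Splicing}
No auction forces a larger exponent than the grid does. The proof sorts pieces of the replacement pages into groups that disagree on few ads, and builds one set of tables per group. The groups are formed with random pivots, in the manner of geometric random sampling~\cite{ClS}.

\begin{theorem}
\label{thm:spliceup}
Every auction with $n$ bidders can be priced in the splicing model with $\tO(n^{4/3})$ joins.
\end{theorem}

\begin{proof}
Number the ads by increasing a-ecpm, and let $w=\lceil n^{1/3}\rceil$. For a winner $x$, let $S_x$ be the canonical $k$-solution without $x$, for tail $0$. If an interval $I$ of ads avoids $x$, then $S_x\cap I$ is canonical for $I$. Call $x$ and $y$ {\em compatible on $I$} if the sign word of $S_x\cap I$ and $S_y\cap I$ is empty, constant or alternating.

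Removing two winners $x$ and $y$ leaves at most three intervals. In each, mark the ad that ends the first run of the sign word of $S_x$ and $S_y$, and the ad that begins its last run. Mark $x$ and $y$ as well. The pair has at most eight marks. By Theorem~\ref{thm:interlace}, it is compatible on every interval that contains none of them.

Call an interval $I$ {\em light} for $x$ if $|I|\le w^2$, $x\notin I$, and $I$ contains at most $w^2$ marks of pairs involving $x$, counted with multiplicity. Fix a balanced binary tree of intervals on $\{1,\dots,n\}$. For each $x$, descend from the root until each piece is light for $x$ or is a single ad. At most $n/w^2+1+8n/w^2=O(w)$ intervals on a level are not light, so $x$ has $O(w\log n)$ pieces.

For $|I|>1$, let $Z_I$ be the set of winners that have $I$ as a piece. Summing over the intervals of the tree,
\begin{equation}
\label{eq:sums}
\sum_I|Z_I|=O(nw\log n),\qquad \sum_I|I|=O(n\log n).
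\end{equation}
Each member of $Z_I$ is incompatible on $I$ with at most $w^2$ others. Say that a group of winners {\em disputes} an ad if the ad lies in some, but not all, of their sets $S_x$.

\begin{claim}
$Z_I$ can be split into $O(|Z_I|/w^2+\log n)$ groups of size at most $4w^2$, such that each ad of $I$ is disputed by $O(\log n)$ groups.
\end{claim}

\begin{proof}
Let $P_x(i)$ count the ads of $S_x\cap I$ with index at most $i$. Sort $Z_I$ by $\sum_{i\in I}P_x(i)$. Suppose $x$ precedes $y$ and they are compatible. The difference $P_y-P_x$ never changes sign, so it is non-negative. If some $i\in I$ lies in $S_x\setminus S_y$, the word cannot be constant, so it alternates and the difference is at most $1$. Thus
\begin{equation}
\label{eq:order}
P_x\le P_y,\qquad\text{and}\qquad P_y(i-1)=P_x(i-1)+1\ \text{ for } i\in I\cap(S_x\setminus S_y).
\end{equation}

Cut the sorted sequence into batches of $2w^2$, and pick a uniformly random pivot from each complete batch. Call a member {\em good} if it is compatible with every pivot. Each member is good with probability at least $1/2$, so we can fix pivots that make at least half the members good. Now cut the sequence just before each pivot, and let the good members of each part form a group. This gives at most $|Z_I|/(2w^2)+1$ groups, each of size at most $4w^2$.

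We show that at most three of these groups dispute any ad $i\in I$. Suppose $G_1,\dots,G_4$ do, in this order. Let $p_2,p_3,p_4$ be the pivots that begin the parts of $G_2,G_3,G_4$. Two of them, $p_s$ and $p_t$ with $s<t$, agree on $i$. Write $P(x)$ for $P_x(i-1)$. We apply~\eqref{eq:order} only to a good member and a pivot.
\begin{itemize}
\item Suppose the sets of both pivots contain $i$. Choose $y\in G_s$ and $y'\in G_t$ whose sets omit $i$. Then $P(p_s)+1=P(y)\le P(p_t)=P(y')-1=P(p_s)$.
\item Suppose neither contains $i$. Choose $y\in G_{s-1}$ and $y'\in G_{t-1}$ whose sets contain $i$. Then $P(y)+1=P(p_s)\le P(y')=P(p_t)-1=P(y)$.
\end{itemize}
Both cases are impossible. Repeat the construction on the members that were not good. Their number at least halves in each round, which proves the claim.
\end{proof}

Consider a group $G\subseteq Z_I$ that disputes $d$ ads of $I$. Discard the ads of $I$ that no member uses, force those that all members use, and leave the disputed ads free. Cut the result into at most $d/w+1$ segments with at most $w$ free ads each. On each segment, every member's set is canonical for the underlying interval and obeys these restrictions. So it is also canonical for the segment.

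By Theorem~\ref{thm:table}, the tables for these segments cost $\tO(|I|+dw)$ joins. Looking up and assembling $S_x\cap I$ for all $x\in G$ costs $\tO(|G|(d/w+1))=\tO(dw+|G|)$ more. By the claim and $|I|\le w^2$, the total over all groups of $Z_I$ is $\tO(|Z_I|+w|I|)$. By~\eqref{eq:sums}, the total over all $I$ is $\tO(nw)$. Joining the pieces of all the pages $S_x$ takes another $O(nw\log n)$ joins.
\end{proof}

\subsection{A Subquadratic Algorithm}
The previous proof needs the replacement pages in advance. The following algorithm does not.

\begin{theorem}
\label{thm:algo}
All VCG prices can be computed deterministically in $n^{1+o(1)}\sqrt k$ time on a real RAM.
\end{theorem}

\begin{proof}
Sort the ads and cut them into blocks of $\lceil\sqrt k\,\rceil$. Build the table of Theorem~\ref{thm:table} for every block and for every single ad. This takes $\tO(n\sqrt k)$ time.

We first show that a block can be scanned in $O(\log^2n)$ time. Let $G_c(u)$ be its optimal value for $c$ ads and tail $u$, and let $a$ be its lowest a-ecpm. In the scans of Theorem~\ref{thm:scan}, the pair arriving at the block satisfies $0\le v<v'<a$. Imagine an extra ad below the block, with a-ecpm $a$ and continuation probability $(a-v')/(a-v)$. This ad maps $v$ to $v'$. Apply Theorem~\ref{thm:scan} to the enlarged block, with tail $v$ and $h=j=1$. If the scan has $s$ hits, then $G_c(v')\ge G_{c+1}(v)$ exactly when $c\ge s$, and the scan ends at $(G_s(v),G_s(v'))$. Binary search in the table finds $s$ and this pair.

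Now fix a winner $x$, and replace her block by its other ads, taken singly. We must find the best value of $k$ ads from a sequence of $g=O(n/\sqrt k)$ blocks. We solve this recursively, for any tail $u$ and any feasible count $c$. For one block it is a lookup. Otherwise, divide the sequence into at most $B$ consecutive parts of at most $\lceil g/B\rceil$ blocks each.

Let $L$ be the lowest part. Find by binary search the largest $j$ such that some optimal $c$-solution has at least $j$ ads in $L$. By Theorem~\ref{thm:scan}, each test takes two recursive calls on $L$ and one scan of the remaining blocks. Some optimal solution then has exactly $j$ ads in $L$. Replace $u$ by the best value of a $j$-solution of $L$, replace $c$ by $c-j$, and continue with the next part. The final $u$ is the answer.

The running time satisfies
\[
T(g)\le O(B\log n)\left(T(\lceil g/B\rceil)+g\log^2n\right).
\]
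Take $B=2^{\lceil\sqrt{\log_2 n}\,\rceil}$, and round $g$ up to a power of $B$. The depth is $O(\sqrt{\log n})$, so
\[
T(g)\le gB^2(\log n)^{O(\sqrt{\log n})}=g\,n^{o(1)}.
\]
Doing this for all $k$ winners gives every $\opt_{-x}$ within the stated time. The prices follow in $O(k)$ further steps.
\end{proof}

\section{Concluding Remarks}
\label{sec:end}

For Markovian users, adding a slot changes the optimal set by one ad, and this leads to an $O(n\log k)$ assignment algorithm. Removing a bidder can change a constant fraction of the page, and the possible changes are rich enough to describe any arrangement of points and lines. Our lower bounds concern long lists, since with a bounded number of slots the whole auction runs in linear time.

We have not matched the exponent $4/3$ with an algorithm that pays for all of its work. By Theorem~\ref{thm:spliceup}, a larger lower bound cannot come from counting joins. It would also be interesting to know how much efficiency a truthful mechanism must give up if both its assignment and its exact prices are to be computed in near-linear time.

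\end{document}
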